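# Randomized operator scaling at data-independent arithmetic cost, with scale-invariant starting points for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that operator scaling can be carried out with a bound on the number of arithmetic operations that does not depend on the values of the data. Given $m$ real $n\times n$ matrices of positive capacity, a Las Vegas algorithm balances them to accuracy $\epsilon$ and finds their capacity to relative accuracy $\epsilon$. It uses an expected $O(mn^4)+\mathrm{poly}(n,\ln(1/\epsilon))$ exact real operations, square roots included. Data-independent bounds were known for matrix and frame scaling, while earlier bounds for operator scaling depend on the bit length or the capacity of the input. The proof rests on a quantitative form of the polynomial degree bound for matrix semi-invariants.

As an application, every semidefinite program with a strictly feasible dual has a canonical starting point that is invariant under congruence. It can be approximated at a cost that does not depend on how the problem is scaled. The associated scaling has a condition number at most $4(m+1)$ times the square of the best one attainable by any congruence.

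**Key words:** operator scaling, capacity, real-number complexity, semidefinite programming, scale invariance.

**AMS Subject classification:** 90C22, 68Q25, 15A72.

## 1 Introduction

We start from a semidefinite programming (SDP) problem and its dual,

$$
\begin{aligned}
(SDP)\quad &\min_X\ C\bullet X, && A_i\bullet X=b_i\ \ (i=1,\dots,m), && X\succeq0,\\
(SDD)\quad &\max_{y,S}\ b^Ty, && \textstyle\sum_{i=1}^m y_iA_i+S=C, && S\succeq 0 .
\end{aligned}
$$

The matrices are real, symmetric and of order $n$, and $U\bullet V:=\operatorname{Trace}(U^TV)$. We write $A_0:=C$. *Scaling* by a nonsingular $P$ replaces each $A_i$ by $P^TA_iP$, $X$ by $P^{-1}XP^{-T}$, and $S$ by $P^TSP$. It changes the description of the problem and nothing else.

Todd [20] compared twenty search directions for interior-point methods. Only six commute with every scaling, but nineteen commute with orthogonal scalings. He observed that the starting point could make up the difference. If some rule supplies a scale-invariant pair with $X_0S_0=\mu_0I$, then one can scale this pair to a multiple of the identity and obtain an invariant method from any of the nineteen. Such a rule is assumed in [20] but not constructed. Multiples of the identity are not invariant. Points on the central path are, but finding one is itself a semidefinite programming problem.

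We will use $X_0=W$ and $S_0=W^{-1}$, where $W\succ0$ solves

$$\sum_{i=0}^m A_iWA_i=W^{-1}.\tag{1}$$

For diagonal data this just normalizes the columns of a linear program. In general, (1) is an instance of *operator scaling*, introduced by Gurvits [12]. Given square matrices $K_1,\dots,K_m$, one seeks $P$ and $Q$ such that the matrices $\hat K_i=Q^TK_iP$ are *balanced*, meaning that $\sum\hat K_i\hat K_i^T=\sum\hat K_i^T\hat K_i=I$. This can be achieved to any accuracy exactly when a quantity called the capacity is positive.

The difficulty is the cost. Garg, Gurvits, Oliveira, and Wigderson [10] gave the first polynomial algorithm for operator scaling. Allen-Zhu et al. [1] made the dependence on the accuracy polylogarithmic, and Bürgisser et al. [2] developed a general theory. All these bounds grow with the bit length of the input or with the logarithm of its reciprocal normalized capacity. They therefore deteriorate on badly scaled data, which is precisely the dependence that an invariant start is meant to remove.

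Bounds free of the data are known in two special cases. Linial, Samorodnitsky, and Wigderson [15] obtained one for matrix scaling. For frame scaling, Diakonikolas, Tzamos, and Kane [9] gave a randomized algorithm, and Dadush and Ramachandran [6] a deterministic one of high precision. We know of no such bound for general operator scaling.

Our main result, Theorem 5.1, supplies one. For real data of positive capacity, it achieves accuracy $\epsilon$ in an expected $O(mn^4)+\mathrm{poly}(n,\ln(1/\epsilon))$ operations. The new step is a short procedure that inverts one random block matrix and solves one linear system. However the input is scaled, this brings it within a factor $2^{\mathrm{poly}(n)}$ of the optimum in the variational problem defining the capacity. A Newton method of a known type then finishes the job.

The procedure depends on an inequality of independent interest. Derksen and Makam [7], building on Ivanyos, Qiao, and Subrahmanyam [14], proved that positive capacity makes $\det\sum_iZ_i\otimes K_i$ nonzero for some matrices $Z_i$ of polynomial order $d$. Theorem 3.1 shows that for $d=n^2+1$ this determinant also captures the *size* of the capacity, up to a factor $2^{\mathrm{poly}(n)}$. The opposite inequality is elementary and was used in [10]. Related results are known over valued fields (Hirai [13]) and in the free-probability limit $d\to\infty$ (Mai and Speicher [16]). We need a bound over the reals at polynomial $d$.

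For SDP with a strictly feasible dual, we show that (1) has a unique solution and that the resulting start is invariant. We also show that it comes close to minimizing Renegar's condition number over all scalings. Scale-invariant complexity for linear programming is treated, by quite different means, in [5].

Throughout, an *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers, or the drawing of a random bit. We do not bound the bit lengths of intermediate numbers, so we make no claim of strong polynomiality in the Turing model. We also make no attempt to optimize exponents.

Section 2 collects basic facts on capacity, and Section 3 proves the determinant inequality. Section 4 gives the initial scaling, which Section 5 refines to any accuracy. Section 6 treats SDP, and Section 7 lists some open questions.

## 2 Capacity and preliminaries

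A *tuple* is a list $K=(K_1,\dots,K_m)$ of real $n\times n$ matrices. We assume $n\ge2$. The spectral and Euclidean norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Singular values are numbered in decreasing order. All implied constants are absolute.

A tuple defines an operator on symmetric matrices, and its adjoint:

$$\mathcal TU:=\sum_iK_iUK_i^T,\qquad \mathcal T^*V:=\sum_iK_i^TVK_i .$$

We call $K$ *$\epsilon$-balanced* if $\|\mathcal TI-I\|_F^2+\|\mathcal T^*I-I\|_F^2\le\epsilon^2$, and *balanced* if this holds with $\epsilon=0$. A balanced tuple has $\|K_i\|\le1$ for each $i$. The *capacity* and the *potential* are

$$\operatorname{cap}(K):=\inf_{U\succ0}\frac{\det\mathcal TU}{\det U},\qquad f(U,V):=V\bullet\mathcal TU-\ln\det U-\ln\det V\quad(U,V\succ0).$$

Minimizing over $V$ gives

$$\inf_V f(U,V)=n+\ln\frac{\det\mathcal TU}{\det U},\qquad f^*:=\inf f=n+\ln\operatorname{cap}(K).\tag{2}$$

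A *scaling* of $K$ is a tuple $\hat K_i=Q^TK_iP$ with $P$ and $Q$ nonsingular. Hats mark the objects belonging to $\hat K$. We have

$$\hat f(U,V)=f(PUP^T,QVQ^T)+\ln\det(PQ)^2,\qquad \operatorname{cap}(\hat K)=\det(PQ)^2\operatorname{cap}(K).$$

Thus $\hat f(I,I)-\hat f^*=f(PP^T,QQ^T)-f^*$.

If $\operatorname{cap}(K)>0$, then $K$ has $\epsilon$-balanced scalings for every $\epsilon>0$. This is due to Gurvits [12], and it also follows from Proposition 5.1, whose proof uses only the present section. By compactness, **some balanced tuple $\bar K$ is then a limit of scalings of $K$.**

Let $H_1,H_2$ be symmetric, with eigenvalues $h_j,h'_k$ and orthonormal eigenvectors $u_j,v_k$. Then

$$f(Pe^{tH_1}P^T,Qe^{tH_2}Q^T)=\text{const}-t\operatorname{Trace}(H_1+H_2)+\sum_{j,k}c_{jk}e^{t(h_j+h'_k)},\tag{3}$$

where $c_{jk}:=\sum_i(v_k^T\hat K_iu_j)^2$. The $c_{jk}$ are nonnegative and sum to $(QQ^T)\bullet\mathcal T(PP^T)$. So $f$ is convex along such curves, which we call *geodesics*. The derivative of (3) at $t=0$ is

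$$H_1\bullet(\hat{\mathcal T}^*I-I)+H_2\bullet(\hat{\mathcal T}I-I).\tag{4}$$

The following lemma is a variant of estimates in [15, 10].

**Lemma 2.1** *Suppose that $\mathcal TI\preceq I$, $\mathcal T^*I\preceq I$, and $\sum_i\|K_i\|_F^2=n-\delta$ with $0\le\delta<1$. Then $\operatorname{cap}(K)\ge(1-\delta)^n$. In particular, $\det\mathcal TU\ge\det U$ for all $U\succ0$ if $K$ is balanced.*

**Proof:**

Let $U\succ0$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $u_j$, and let the $v_k$ be orthonormal eigenvectors of $\mathcal TU$. The nonnegative matrix $B$ with entries $B_{kj}:=v_k^T\mathcal T(u_ju_j^T)v_k$ has row and column sums at most $1$, and its entries sum to $n-\delta$.

A $p\times q$ submatrix with $p+q>n$ therefore has sum at least $p+q-n-\delta\ge(1-\delta)(p+q-n)$. By the max-flow min-cut theorem, $B$ is entrywise at least $1-\delta$ times a doubly stochastic matrix.

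The eigenvalues of $\mathcal TU$ are the entries of $B\lambda$. The weighted arithmetic-geometric mean inequality now gives $\det\mathcal TU\ge(1-\delta)^n\prod_j\lambda_j$. $\square$

All these notions depend on $K$ only through $\mathcal T$, which is determined by the matrix $\sum_i\operatorname{vec}(K_i)\operatorname{vec}(K_i)^T$. The columns of a pivoted Cholesky factor of this matrix form a tuple of $n^2$ matrices, some possibly zero, with the same $\mathcal T$. They lie in the span of the $K_i$, so they are symmetric if the $K_i$ are. This reduction costs $O(mn^4+n^6)$ operations. **In Sections 3 and 4 we assume that $m=n^2$.**

## 3 Determinants of balanced tuples

Fix $d:=n^2+1$. For a list $Z$ of $d\times d$ matrices $Z_1,\dots,Z_m$, let

$$M(K,Z):=\sum_iZ_i\otimes K_i .$$

This is a $d\times d$ array of $n\times n$ blocks. Under scaling,

$$M(\hat K,Z)=(I\otimes Q^T)\,M(K,Z)\,(I\otimes P),\tag{5}$$

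so $|\det M(K,Z)|^2$ changes by the same factor as $\operatorname{cap}(K)^d$.

**Theorem 3.1** *For every tuple $K$ of $n^2$ real matrices of order $n$, there are complex $d\times d$ matrices $Z_i$ with $\|Z_i\|\le1$ such that*

$$|\det M(K,Z)|^2\ \ge\ e^{-O(n^{15})}\operatorname{cap}(K)^d .$$

Scalar $Z_i$ would not suffice. A basis of the skew-symmetric matrices of order three has positive capacity, but all its linear combinations are singular.

The proof has two parts. A Gaussian integral controls all but the last $n^2$ singular values of $M$. A symmetry argument then shows that the last ones cannot be much smaller. Put

$$k_0:=nd-n^2=(n-1)d+1 .$$

**Lemma 3.1** *If $K$ is balanced, there are real $Z_i$ with $\|Z_i\|\le n^{O(1)}$ such that the singular values of $M(K,Z)$ satisfy $\sigma_1\cdots\sigma_{k_0}\ge e^{-O(n^2\ln n)}$.*

**Proof:**

Let the $\tilde Z_i$ be independent $(d+n)\times d$ matrices of independent standard normal entries, and set $\tilde M:=\sum_i\tilde Z_i\otimes K_i$. We regard $\tilde M$ as the map $L\mapsto\sum_iK_iL\tilde Z_i^T$ on $n\times d$ matrices.

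For fixed $L$, the $d+n$ columns of $\tilde M(L)$ are independent centered normal vectors with covariance $\mathcal T(LL^T)$. Using $\mathcal TI=I$ and Lemma 2.1, we get

$$
\begin{aligned}
\mathbf E\,e^{-\|\tilde M(L)\|_F^2/2}&=\det\big(\mathcal T(I+LL^T)\big)^{-(d+n)/2}\\
&\le\det(I+LL^T)^{-(d+n)/2}=\mathbf E\,e^{-\|L\tilde Z_1^T\|_F^2/2}.
\end{aligned}
$$

Integrate both sides over $L$ against $(2\pi)^{-nd/2}dL$. Tonelli's theorem gives

$$\mathbf E\det(\tilde M^T\tilde M)^{-1/2}\le\mathbf E\det(\tilde Z_1^T\tilde Z_1)^{-n/2}.$$

The last determinant is a product of independent variables $\chi_j^2$ for $j=n+1,\dots,n+d$. Each satisfies

$$\mathbf E(\chi_j^2)^{-n/2}\le\mathbf E(\chi_{n+1}^2)^{-n/2}=\frac{2^{-n/2}\sqrt\pi}{\Gamma((n+1)/2)}\le1,$$

because $n\ge2$. Hence $\mathbf E\det(\tilde M^T\tilde M)^{-1/2}\le1$.

By Markov's inequality, some outcome has both $\det(\tilde M^T\tilde M)^{1/2}\ge1/3$ and $\sum_i\|\tilde Z_i\|_F^2\le3md(d+n)$. For this outcome $\|\tilde M\|\le n^{O(1)}$.

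Obtain $Z_i$ by deleting the last $n$ rows of $\tilde Z_i$. This deletes $n^2$ rows of $\tilde M$, so interlacing gives $\sigma_j(M)\ge\sigma_{j+n^2}(\tilde M)$. Therefore $\sigma_1(M)\cdots\sigma_{k_0}(M)\ge\frac13\|\tilde M\|^{-n^2}$. $\square$

The regularity lemma of [14] says that the generic rank of $M(K,Z)$ is a multiple of $d$. It is proved there with a cyclic division algebra. We use the same kind of algebra, together with an isolation argument in the spirit of [17], to obtain a statement about singular values.

Let $\zeta:=e^{2\pi i/d}$ and $\Omega:=\operatorname{diag}(1,\zeta,\dots,\zeta^{d-1})$. Let $\Pi$ be the cyclic shift with $\Omega\Pi=\zeta\Pi\Omega$. The $d^2$ unitary matrices $\Omega^a\Pi^b$, $0\le a,b<d$, are mutually orthogonal. We can thus expand $Z_i=\sum_{a,b}z_{iab}\Omega^a\Pi^b$, with $|z_{iab}|\le\|Z_i\|$. Define

$$Z_i(x,y):=\sum_{a,b}z_{iab}\,x^ay^b\,\Omega^a\Pi^b,\qquad M(x,y):=M(K,Z(x,y)).$$

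Then $M(1,1)=M(K,Z)$. Set $D:=nd^2$.

**Lemma 3.2** *There are $s,t\in[0,\rho]$, where $\rho=O(n^7\ln n)$, such that the singular values $\sigma'_j$ of $M(e^s,e^t)$ and $\sigma_j$ of $M(1,1)$ satisfy*

$$\sigma'_{k+1}\ge\tfrac12\sigma'_k\quad(k_0\le k<nd),\qquad \sigma'_1\cdots\sigma'_{k_0}\ge\frac{2}{3D^2}\,\sigma_1\cdots\sigma_{k_0}.$$

**Proof:**

Fix $k$ with $k_0\le k<nd$, and note that $d$ does not divide $k$. Expand the $k$th exterior power as

$$\Lambda^kM(x,y)=\sum_{0\le a,b<D}x^ay^bE_{ab}.$$

If it vanishes identically, the assertions for this $k$ are trivial. Assume that it does not.

We first show that the two largest singular values of each $E_{ab}$ are equal. Conjugation by $\Omega\otimes I$ takes $M(x,y)$ to $M(x,\zeta y)$. Conjugation by $\Pi^{-1}\otimes I$ takes it to $M(\zeta x,y)$. Put $\Omega_k:=\Lambda^k(\Omega\otimes I)$ and $\Pi_k:=\Lambda^k(\Pi\otimes I)$. Comparing coefficients, we see that conjugation by either of these unitary matrices multiplies $E_{ab}$ by a root of unity. Both therefore commute with $E_{ab}^*E_{ab}$. A simple eigenvalue of $E_{ab}^*E_{ab}$ would give them a common eigenvector. This is impossible, since $\Omega_k\Pi_k=\zeta^k\Pi_k\Omega_k$ and $\zeta^k\ne1$.

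Next we make one term dominate. Let $w_{ab}:=\ln\|E_{ab}\|+as+bt$ and $g:=\ln(3D^2)$. For fixed $t$, the function $\max_{a,b}w_{ab}$ is convex and piecewise linear in $s$, with fewer than $D$ breakpoints. If $s$ is farther than $g$ from each breakpoint, the largest $w_{ab}$ exceeds by at least $g$ every one with a different index $a$. This is because distinct slopes differ by at least one. The same argument applies to $t$ and $b$.

The pairs $(s,t)$ excluded in this way fill at most a fraction $4gD/\rho$ of $[0,\rho]^2$. There are $n^2$ values of $k$. With $\rho:=5n^2gD$, some pair is therefore excluded for none of them.

At this pair, let $\tau$ be the norm of the largest term in the expansion. The norms of the other terms sum to at most $\tau/3$. Hence the two largest singular values of $\Lambda^kM(e^s,e^t)$ both lie in $[2\tau/3,4\tau/3]$. They equal $\sigma'_1\cdots\sigma'_k$ and $\sigma'_1\cdots\sigma'_{k-1}\sigma'_{k+1}$, which proves the first assertion.

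For the second, take $k=k_0$. Since $s,t\ge0$, we have $\tau\ge\max_{a,b}\|E_{ab}\|\ge\|\Lambda^kM(1,1)\|/D^2$. $\square$

**Proof of Theorem 3.1:**

Suppose first that $K$ is balanced, and apply Lemma 3.2 to the $Z$ of Lemma 3.1. There is a number $B\ge1$ with $\ln B=O(d\rho)$ that bounds $\|M(e^s,e^t)\|$ and every $\|Z_i(e^s,e^t)\|$.

Put $p:=\sigma'_1\cdots\sigma'_{k_0}\ge e^{-O(n^2\ln n)}$. Then $\sigma'_{k_0}\ge pB^{-nd}$. Each of the remaining $d-1$ singular values is at least $2^{-d}\sigma'_{k_0}$. So

$$|\det M(e^s,e^t)|\ge p^d\,2^{-d^2}B^{-nd^2}\ge e^{-O(n^{14}\ln n)}.$$

Dividing each $Z_i(e^s,e^t)$ by $B$ costs a further factor $B^{-nd}$. This proves the balanced case, where the capacity is $1$.

In general we may assume that $\operatorname{cap}(K)>0$. Let scalings $\hat K$ converge to a balanced $\bar K$, and choose $Z$ for $\bar K$. The ratio $|\det M(K,Z)|^2/\operatorname{cap}(K)^d$ is unchanged by scaling, and $\operatorname{cap}(\hat K)\le\det\hat{\mathcal T}I\to1$. So this ratio is at least $|\det M(\bar K,Z)|^2$. $\square$

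The algorithm will use random integers for $Z$. Let $\nu:=md^2$ be the number of entries of $Z$, and let $G$ be the least power of two with $G\ge2n\nu$. Call $Z$ *admissible* if all its entries lie in $\{1,\dots,G\}$.

**Proposition 3.1** *There is an absolute integer constant $c$ such that the following holds with $\beta:=2^{cn^{15}}$. If $K$ is balanced and $Z$ is a uniformly random admissible list, then with probability at least $1/2$ the matrix $M(K,Z)$ is nonsingular and $\|M(K,Z)^{-1}\|_F^2\le\beta/8$.*

**Proof:**

The polynomial $\det M(K,Z)$ has degree at most $n$ in each of its $\nu$ variables, since each variable occurs in only $n$ rows. It has at most $(n+1)^\nu$ monomials. By Theorem 3.1, one of its coefficients has modulus at least $e^{-O(n^{15})}$.

Consider a univariate polynomial of degree at most $n$ that has a coefficient of modulus $a$. Its modulus is less than $a/((n+1)(G+1)^n)$ at no more than $n$ points of $\{1,\dots,G\}$. Otherwise Lagrange interpolation at $n+1$ such points would make every coefficient smaller than $a$.

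Now substitute the variables one at a time, following the chosen monomial. With probability at least $1-\nu n/G\ge1/2$, its coefficient shrinks by at most the factor above at each substitution. In that event $|\det M|\ge e^{-O(n^{15})}$, as $\nu=O(n^6)$.

Finally, $\|M\|\le n^{O(1)}$ and $\|M^{-1}\|\le\|M\|^{nd-1}/|\det M|$. $\square$

## 4 Computation of an initial scaling

The input is now an arbitrary tuple. We cannot compute its balanced limit, but we can compute an operator with the same spectrum as the corresponding operator of that limit.

**Procedure Start.** The input is a tuple $K$ and an admissible $Z$.

1. Form $M:=M(K,Z)$. Fail if it is singular. Otherwise, let $L_{ab}$ be the $n\times n$ blocks of $M^{-1}$.
2. Define $\mathcal FU:=\sum_{a,b}L_{ab}(\mathcal TU)L_{ab}^T$, and solve the linear system
$$U-\beta^{-1}\mathcal FU=I\tag{6}$$
for symmetric $U$. Fail unless the solution is unique and positive definite.
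3. Return $U$ and $V:=(\mathcal TU)^{-1}$.

In step 3 the matrix $\mathcal TU$ is positive definite. Indeed, a common left null vector of the $K_i$ would make $M$ singular. The procedure takes $O(n^9)$ operations.

Multiplication by $M^{-1}$ turns two-sided scaling into similarity, a device also used in [8]. One may think of $Z$ as playing the part of the maximum-weight matching in [15], and of $U$ as giving its dual potentials.

**Proposition 4.1**

*(a) If Procedure Start returns $(U,V)$, then $\operatorname{cap}(K)>0$, $V\bullet\mathcal TU=n$, and*

$$f(U,V)-f^*\le\Delta_0:=n\ln(\nu G^2\beta)=O(n^{16}).$$

*(b) Let $\bar K$ be a balanced limit of scalings of $K$. If $M(\bar K,Z)$ is nonsingular and $\|M(\bar K,Z)^{-1}\|_F^2\le\beta/2$, then the procedure does not fail.*

**Proof:**

By (5), scaling replaces $L_{ab}$ by $P^{-1}L_{ab}Q^{-T}$. Hence

$$\hat{\mathcal F}U'=P^{-1}\,\mathcal F(PU'P^T)\,P^{-T}.\tag{7}$$

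(a) Scale by $P$ and $Q$ with $PP^T=U$ and $QQ^T=V$. Then $\hat{\mathcal T}I=I$. Equation (6) gives $\mathcal FU\preceq\beta U$, so (7) yields

$$\sum_{a,b}\hat L_{ab}\hat L_{ab}^T=\hat{\mathcal F}I\preceq\beta I .$$

Taking traces, we find that every squared singular value of $\hat M:=M(\hat K,Z)$ is at least $1/(n\beta)$.

Take any $U'\succ0$. Scale $\hat K$ further, to $K'$, by factors of $U'$ and $(\hat{\mathcal T}U')^{-1}$. Then $\sum_i\|K'_i\|_F^2=n$. The Cauchy–Schwarz inequality gives $\|M(K',Z)\|_F^2\le n\nu G^2$. Applying the arithmetic-geometric mean inequality to the $nd$ squared singular values, we obtain

$$\frac1{n\beta}\left(\frac{\det U'}{\det\hat{\mathcal T}U'}\right)^{1/n}\le|\det M(K',Z)|^{2/(nd)}\le\frac{\nu G^2}{d}.$$

Since $d\ge n$, this shows that $\operatorname{cap}(\hat K)\ge(\nu G^2\beta)^{-n}$. Now use $\hat f(I,I)=n$ and (2).

(b) The matrix $M(\hat K,Z)$ is nonsingular for scalings $\hat K$ near $\bar K$, so $M$ is nonsingular by (5). By (7), the operators $\hat{\mathcal F}$ of all scalings have the same characteristic polynomial. By continuity, this is also the characteristic polynomial of the operator $\bar{\mathcal F}$ belonging to $\bar K$.

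The operator $\bar{\mathcal F}$ preserves the semidefinite order, and $\bar{\mathcal F}I=\sum\bar L_{ab}\bar L_{ab}^T\preceq(\beta/2)I$. So its spectral radius is at most $\beta/2$, and the same holds for $\mathcal F$. Consequently (6) has the unique solution $\sum_{j\ge0}\beta^{-j}\mathcal F^jI\succeq I$. $\square$

For symmetric data we want $U=V$. The geometric mean of $U$ and $V$ would serve, but it requires a matrix square root. The following substitute needs only scalar square roots.

**Proposition 4.2** *Suppose that the $K_i$ are symmetric and that Procedure Start returns $(U,V)$. With $O(n^5)$ further operations one can find $W_0\succ0$ such that $W_0\bullet\mathcal TW_0=n$ and $f(W_0,W_0)-f^*\le\Delta_0+n^3$.*

**Proof:**

Factor $U=P_0P_0^T$. Elimination with diagonal pivoting gives $P_0^{-1}VP_0^{-T}=L\Sigma L^T$. Here $\Sigma$ is positive diagonal, and $L$ is a row permutation of a unit triangular matrix with entries of modulus at most one.

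Put $P_1:=P_0L$ and $U_1:=P_1P_1^T$. Then $U_1\preceq n^2U$ and $\det U_1=\det U$, so $f(U_1,V)\le f(U,V)+n^3$.

The geodesic $t\mapsto(P_1\Sigma^tP_1^T,\,P_1\Sigma^{1-t}P_1^T)$ joins $(U_1,V)$ to $(V,U_1)$. The potential has the same value at both ends, because $\mathcal T=\mathcal T^*$. By convexity, $W_1:=P_1\Sigma^{1/2}P_1^T$ satisfies $f(W_1,W_1)\le f(U_1,V)$.

Let $W_0$ be the positive multiple of $W_1$ with $W_0\bullet\mathcal TW_0=n$. It minimizes $f(W',W')$ over all positive multiples $W'$ of $W_1$. $\square$

## 5 Refinement to high accuracy

Once the gap in the potential is bounded, a regularized Newton method applies. The approach is that of [4, 1, 2]. We include a proof so that all the work is counted in our model.

**Proposition 5.1** *Suppose that $m=n^2$ and $\sum_i\|K_i\|_F^2=n$, and that we are given $\Delta\ge0$ with $f(I,I)-f^*\le\Delta$. For $0<\epsilon\le1/2$, one can compute $P$ and $Q$ deterministically, in $\mathrm{poly}(n,\Delta,\ln(1/\epsilon))$ operations, such that $\hat K$ is $\epsilon$-balanced and $f(PP^T,QQ^T)-f^*\le\ln(1+\epsilon)$. If the $K_i$ are symmetric, then $P=Q$.*

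**Proof:**

Let $\Gamma:=\Delta+2n$ and $\theta:=\epsilon^2/(100\Gamma)$. For $0<\eta\le1$ define

$$f_\eta(U,V):=f(U,V)+\eta\operatorname{Trace}(U+V),\qquad \mathcal L:=\{f_\eta\le3n\}.$$

The set $\mathcal L$ contains $(I,I)$, and $f_\eta-f^*\le\Gamma$ on it. Its points therefore satisfy

$$\eta\operatorname{Trace}(U+V)\le\Gamma,\qquad \det U\det V\ge e^{-3n},\qquad V\bullet\mathcal TU\le3\Gamma.\tag{8}$$

The last bound follows from $f(U/2,V)\ge f^*$. The first two show that $\mathcal L$ is compact. They also show that any two of its points are joined by a geodesic (3), $0\le t\le1$, with

$$\|H\|:=(\|H_1\|_F^2+\|H_2\|_F^2)^{1/2}\le R,$$

where $R\ge1$ is an explicit integer of order $n^{3/2}\ln(\Gamma/\eta)$.

*Choice of $\eta$.* Let $\phi(\eta):=\min f_\eta-f^*\le\Gamma$, and let $(PP^T,QQ^T)$ be a minimizer. Stationarity gives

$$\hat{\mathcal T}^*I=I-\eta P^TP,\qquad \hat{\mathcal T}I=I-\eta Q^TQ .$$

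The two subtracted matrices have the same trace $\delta$. If $\delta\le1/2$, Lemma 2.1 gives

$$\phi(\eta)\le-\delta-n\ln(1-\delta)+2\delta\le(2n+1)\delta .$$

In all cases, then, $\delta\ge\phi(\eta)/(2\Gamma)$. Evaluating $f_{\eta/2}$ at the same point shows that

$$\phi(\eta/2)\le\phi(\eta)-\delta\le\Big(1-\frac1{2\Gamma}\Big)\phi(\eta).$$

We can therefore fix $\eta=2^{-j}$, with $j=O(\Gamma\ln(\Gamma/\theta))$, so that $\phi(\eta)\le\theta$.

*The iteration.* At the current point $(PP^T,QQ^T)\in\mathcal L$, put

$$g(H):=f_\eta(Pe^{H_1}P^T,Qe^{H_2}Q^T).$$

Let $\ell(H)$ and $q(H)$ be the first and second derivatives of $t\mapsto g(tH)$ at zero. As in (3), this function is affine plus a nonnegative combination of exponentials whose rates have modulus at most $2\|H\|$. Since $x^2/4\le e^x-1-x\le x^2$ for $|x|\le1$, we have

$$\ell(H)+\tfrac14q(H)\le g(H)-g(0)\le\ell(H)+q(H)\qquad(\|H\|\le\tfrac12).\tag{9}$$

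Start at $(I,I)$ with $\lambda=\Gamma$. At each iteration, solve a linear system for the minimizer $H_\lambda$ of

$$\psi(H):=\ell(H)+q(H)+\lambda\|H\|^2 .$$

Note that $\psi(H_\lambda)\le-\lambda\|H_\lambda\|^2$. There are two cases.

If $\psi(H_\lambda)\le-\lambda/4$, take the step $\alpha H_\lambda$ with $\alpha:=\min\{1,1/(2\|H_\lambda\|)\}$. By (9) and the convexity of $\psi$, this lowers $f_\eta$ by at least $-\alpha\psi(H_\lambda)\ge\lambda/4$. We replace the exponentials by Taylor polynomials of relative error at most $\lambda/(100\Gamma)$. By (8), this raises the new value by at most $\lambda/8$, so the net decrease is at least $\lambda/8$. Cholesky factorization then updates $P$ and $Q$.

If $\psi(H_\lambda)>-\lambda/4$, halve $\lambda$. In this case the gap $u:=g(0)-\min f_\eta$ is at most $3R\lambda$, for the value of $\lambda$ before halving. To see this, let $H^*$ lead to a minimizer, and put $H':=H^*/(2R)$. Convexity and (9) give $\ell(H')+q(H')/4\le-u/(2R)$. Hence

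$$-\lambda/4<\psi(H'/4)\le-u/(8R)+\lambda/64,$$

which proves the claim.

It follows that $O(R)$ steps are taken for each value of $\lambda$. We stop on reaching the second case with $3R\lambda\le\theta$. The total work is polynomial in $n$, $\Delta$ and $\ln(1/\epsilon)$.

*The output.* The final point has $f-f^*\le2\theta\le\ln(1+\epsilon)$. Inequality (9) also holds for $f$ itself, and then $q(H)\le12\Gamma\|H\|^2$ by (8). If $\hat K$ were not $\epsilon$-balanced, the gradient (4) would have norm greater than $\epsilon$. A step of length $\epsilon/(24\Gamma)$ would then lower $f$ by more than $\epsilon^2/(48\Gamma)>2\theta$, which is impossible.

Finally, suppose that the $K_i$ are symmetric and $P=Q$. Then $\psi$ is unchanged when $H_1$ and $H_2$ are interchanged. Its unique minimizer has $H_1=H_2$, so $P=Q$ is preserved. $\square$

We can now state the main result.

**Theorem 5.1** *There is a randomized algorithm that, given real $n\times n$ matrices $K_1,\dots,K_m$ and $0<\epsilon\le1/2$, performs at most*

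$$O(mn^4)+\mathrm{poly}(n,\ln(1/\epsilon))$$

*operations and either reports failure or returns:*

- *nonsingular $P$ and $Q$ for which $(Q^TK_iP)$ is $\epsilon$-balanced, with $P=Q$ if the $K_i$ are symmetric; and*
- *a number between $\operatorname{cap}(K)$ and $(1+\epsilon)\operatorname{cap}(K)$.*

*If $\operatorname{cap}(K)>0$, the probability of failure is at most $1/2$. If $\operatorname{cap}(K)=0$, the algorithm always reports failure.*

**Proof:**

Reduce to $m=n^2$, draw an admissible $Z$, and run Procedure Start. The statements about failure follow from Proposition 4.1, together with Proposition 3.1 applied to a balanced limit $\bar K$.

If the procedure succeeds, scale by Cholesky factors of $U$ and $V$. In the symmetric case use a factor of $W_0$ from Proposition 4.2 on both sides. Then apply Proposition 5.1 with $\Delta=O(n^{16})$.

Let $P$ and $Q$ be the combined scalings. By (2), the number $\det\mathcal T(PP^T)/\det(PP^T)$ approximates the capacity as required. $\square$

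When the capacity is positive, repeating the algorithm until it succeeds takes at most two trials on average. The random choices can also be fixed once for all inputs of a given order.

**Corollary 5.1** *For each $n$ there exists a list of $O(n^{19})$ admissible $Z$ such that, for every real tuple of positive capacity with $m=n^2$, Procedure Start succeeds with some member of the list.*

**Proof:**

Balanced tuples lie in a ball of radius $\sqrt n$ in $\mathbb R^{n^4}$. They therefore have a net of size $e^{O(n^{19})}$, consisting of balanced tuples, with the following property. Each balanced $\bar K$ has a net point $K'$ such that $\|M(\bar K,Z)-M(K',Z)\|\le\beta^{-1/2}$ for all admissible $Z$.

By Proposition 3.1 and a union bound, some list of $O(n^{19})$ admissible $Z$ contains, for every net point $K'$, a member with $\|M(K',Z)^{-1}\|_F^2\le\beta/8$. Passing from $K'$ to $\bar K$ at most doubles the norm of this inverse. Proposition 4.1(b) now applies. $\square$

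## 6 Properties of the starting point for SDP

We return to $(SDP)$ and $(SDD)$, and **assume that $(SDD)$ has a feasible point with $S\succ0$.** The tuple is now $(A_0,\dots,A_m)$. For $z\in\mathbb R^{m+1}$ write $A(z):=\sum_{i=0}^mz_iA_i$.

Let $\omega$ be the largest radius of a ball that is centered at a unit vector and contained in the cone $\{z:A(z)\succeq0\}$. Our assumption gives $0<\omega\le1$. It also implies that $A(z)\succ0$ at every interior point of the cone. Scaling does not change the cone, so it does not change $\omega$.

**Scale invariance.** We first show that (1) defines the rule assumed in [20].

**Proposition 6.1** *Equation (1) has a unique positive definite solution $W$. Scaling the problem by $P$ replaces $W$ by $P^{-1}WP^{-T}$. Hence $(X_0,y_0,S_0):=(W,0,W^{-1})$ is a scale-invariant starting point with $X_0S_0=I$.*

**Proof:**

The solutions of (1) are the critical points of $W\mapsto f(W,W)$. Choose a unit vector $z$ with $S:=A(z)\succ0$. The Cauchy–Schwarz inequality gives

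$$f(W,W)\ge\operatorname{Trace}\big((WS)^2\big)-2\ln\det W .$$

The right-hand side has compact level sets in the positive definite cone, so a minimizer exists.

For any nonsingular $P$ and symmetric $H\ne0$, put $h(t):=f(Pe^{tH}P^T,Pe^{tH}P^T)$. With $\hat A_i:=P^TA_iP$ and $\hat S:=P^TSP$, formula (3) gives, for $t\ge0$,

$$
\begin{aligned}
h''(t)&\ge e^{-2t\|H\|_F}\sum_i\|H\hat A_i+\hat A_iH\|_F^2\\
&\ge e^{-2t\|H\|_F}\|H\hat S+\hat SH\|_F^2\ \ge\ 4e^{-2t\|H\|_F}\lambda_{\min}(\hat S)^2\|H\|_F^2 .
\end{aligned}
\tag{10}
$$

Thus the function is strictly convex along geodesics, and its critical point is unique. Substitution shows that $P^{-1}WP^{-T}$ solves the scaled equation. $\square$

If $W=PP^T$, the data $P^TA_iP$ are balanced, and in particular the capacity is positive. All scalings of a problem lead to the same balanced problem, up to an orthogonal scaling. So a method that commutes with orthogonal scalings becomes fully scale-invariant when it is applied to the balanced problem. This covers the nineteen directions mentioned in the introduction.

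**Conditioning.** With Euclidean and spectral norms, Renegar's condition number [19] for the system $A(z)\succ0$ is

$$\kappa(A):=\frac{\max_{\|z\|=1}\|A(z)\|}{\max_{\|z\|=1}\lambda_{\min}(A(z))}.$$

A bad scaling can make it arbitrarily large. For linear inequalities, the corresponding scale-free measure is that of Cheung and Cucker [3]. The next result shows that even rough balancing removes most of the effect of scaling. Put

$$\gamma:=\frac{\omega^2}{3(m+1)} .$$

**Proposition 6.2** *The minimum of $\kappa$ over all scalings is $\kappa^*=1/\omega$. If the scaled data $\hat A$ are $\frac12$-balanced, then $\hat A(z)\succeq\gamma I$ for some unit vector $z$, and*

$$\kappa(\hat A)\le4(m+1)(\kappa^*)^2 .$$

**Proof:**

In any scaling, the ball of radius $1/\kappa$ about a maximizer in the denominator lies in the cone. So $\kappa\ge1/\omega$.

Let the unit vector $z$ be the center of a ball of radius $\omega$ in the cone. In every scaling,

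$$-A(z)\preceq\omega A(v)\preceq A(z)\qquad(\|v\|=1).\tag{11}$$

A scaling with $A(z)=I$ therefore has $\kappa\le1/\omega$. This proves the first assertion.

Now let $\hat A$ be $\frac12$-balanced, so that $\frac12I\preceq\sum_i\hat A_i^2\preceq2I$. By the Cauchy–Schwarz inequality, $\|\hat A(v)\|\le\sqrt2$ for every unit vector $v$.

Put $\hat S:=\hat A(z)$. By (11), the matrix $\omega\hat S^{-1/2}\hat A_i\hat S^{-1/2}$ has norm at most one. Squaring it gives $\omega^2\hat A_i\hat S^{-1}\hat A_i\preceq\hat S$. We sum over $i$ and use $\hat S^{-1}\succeq I/\sqrt2$ to obtain

$$(m+1)\hat S\succeq\frac{\omega^2}{\sqrt2}\sum_i\hat A_i^2\succeq\frac{\omega^2}{2\sqrt2}\,I .$$

Both remaining assertions follow. $\square$

**Size of the solutions.** Polynomial bounds for infeasible-interior-point methods, such as that of Potra and Sheng [18], assume that the starting matrices dominate an optimal pair. After balancing, this can be arranged from scale-invariant quantities alone.

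**Proposition 6.3** *Let the data $P^TA_iP$ be $\frac12$-balanced, and put $\tilde W:=PP^T$. Let $(X^*,y^*,S^*)$ be optimal with zero duality gap, and suppose that $\|(1,y^*)\|\le\tau$. Then*

$$X^*\preceq\frac{\tau\|b\|}{\gamma}\,\tilde W,\qquad S^*\preceq\sqrt2\,\tau\,\tilde W^{-1}.$$

**Proof:**

We work in the scaled problem. There $\hat S^*=\hat A(1,-y^*)$ has norm at most $\sqrt2\,\tau$. With $z$ as in Proposition 6.2,

$$\gamma\operatorname{Trace}\hat X^*\le\hat A(z)\bullet\hat X^*=z_0\,b^Ty^*+\sum_{i=1}^mz_ib_i\le\tau\|b\| .$$

Undoing the scaling gives the result. $\square$

For $b\neq0$, the two right-hand sides form a starting pair whose product is a multiple of $I$. Its complementarity gap is $O(nm\tau^2\|b\|/\omega^2)$, however the original problem was scaled.

**Cost.** By Theorem 5.1, a scaling with the properties in Propositions 6.2 and 6.3 can be found in an expected $O(mn^4)+\mathrm{poly}(n)$ operations. Exact invariance belongs to $W$ itself, which we approximate as follows.

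**Proposition 6.4** *If the data $P^TA_iP$ are $\epsilon$-balanced with $0<\epsilon\le\gamma^2/2$, then*

$$\|\ln(P^{-1}WP^{-T})\|_F\le\epsilon/\gamma^2 .$$

*Hence, for $0<\delta\le1/2$, running the algorithm of Theorem 5.1 with $\epsilon=\delta\gamma^2$ gives $W$ to within a factor $e^{\pm\delta}$ in the semidefinite order. The expected number of operations is $O(mn^4)+\mathrm{poly}(n,\ln(m/(\delta\omega)))$.*

**Proof:**

Let $\|H\|_F=1$, and let $h$ be as in (10). By (4), $h'(0)\ge-2\epsilon$. By (10) and Proposition 6.2,

$$h'(t)\ge-2\epsilon+2\gamma^2(1-e^{-2t}).$$

Since $1-e^{-2t}>t$ for $0<t\le1/2$, the right-hand side is positive for all $t\ge\epsilon/\gamma^2$. On the geodesic leading to $W$, the derivative vanishes at $W$. So $W$ is reached at some $t\le\epsilon/\gamma^2$. $\square$

## 7 Concluding remarks

For operator scaling, the dependence of the running time on the data can be removed by a single preprocessing step made of ordinary linear algebra. For SDP, this yields a canonical start whose quality and cost are governed by the geometry of the dual feasible cone and not by the scaling of its description. Theorem 5.1 also passes to problems that reduce to capacity by rearranging their entries. An example is the computation of Brascamp–Lieb constants for exponents with a polynomially bounded common denominator [11].

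Three questions remain open here. First, Corollary 5.1 proves that a good list exists but does not construct it, so we have no uniform deterministic algorithm. Second, the exponent in Theorem 3.1 is large and comes almost entirely from Lemma 3.2. It is natural to ask whether the factor $e^{-O(n^{15})}$ can be replaced by $e^{-O(nd\ln n)}$. Third, our starting point is invariant under the congruences considered in [20], but not under general row operations on the equality constraints. Invariance under both leads to a three-way tensor scaling problem, to which our argument does not apply.

## References

[1] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira, and A. Wigderson, *Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing*, Proceedings of STOC, 2018.

[2] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, *Towards a theory of non-commutative optimization: geodesic 1st and 2nd order methods for moment maps and polytopes*, Proceedings of FOCS, 2019.

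[3] D. Cheung and F. Cucker, *A new condition number for linear programming*, Mathematical Programming, 91 (2001).

[4] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu, *Matrix scaling and balancing via box constrained Newton's method and interior point methods*, Proceedings of FOCS, 2017.

[5] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, Proceedings of STOC, 2020; arXiv:1912.06252.

[6] D. Dadush and A. Ramachandran, *Strongly polynomial frame scaling to high precision*, Proceedings of SODA, 2024.

[7] H. Derksen and V. Makam, *Polynomial degree bounds for matrix semi-invariants*, Advances in Mathematics, 310 (2017).

[8] H. Derksen and V. Makam, *Algorithms for orbit closure separation for invariants and semi-invariants of matrices*, Algebra & Number Theory, 14 (2020).

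[9] I. Diakonikolas, C. Tzamos, and D. M. Kane, *A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning*, Proceedings of STOC, 2023.

[10] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, *Operator scaling: theory and applications*, Foundations of Computational Mathematics, 20 (2020).

[11] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, *Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling*, Geometric and Functional Analysis, 28 (2018).

[12] L. Gurvits, *Classical complexity and quantum entanglement*, Journal of Computer and System Sciences, 69 (2004).

[13] H. Hirai, *Computing the degree of determinants via discrete convex optimization on Euclidean buildings*, SIAM Journal on Applied Algebra and Geometry, 3 (2019).

[14] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, *Non-commutative Edmonds' problem and matrix semi-invariants*, Computational Complexity, 26 (2017).

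[15] N. Linial, A. Samorodnitsky, and A. Wigderson, *A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents*, Combinatorica, 20 (2000).

[16] T. Mai and R. Speicher, *Fuglede–Kadison determinants of matrix-valued semicircular elements*, preprint, 2024.

[17] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987).

[18] F. A. Potra and R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM Journal on Optimization, 8 (1998).

[19] J. Renegar, *Linear programming, complexity theory and elementary functional analysis*, Mathematical Programming, 70 (1995).

[20] M. J. Todd, *A study of search directions in primal-dual interior-point methods for semidefinite programming*, Optimization Methods and Software, 11 (1999).
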